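\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hyp}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\def\esp{\mathbb E}
\def\pr{\mathbb P}
\def\Rset{\mathbb R}
\def\Ed{\mathcal E}
\def\dtv{d_{\mathrm{TV}}}
\def\ind{\mathbf 1}
\title{A Kakutani theorem for reinforced urns and random walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine exactly what a single infinite path of a reinforced urn reveals about its reinforcement rule. A color already drawn $i$ times has weight $w_i$, where $w$ is an arbitrary nondecreasing sequence. We prove that the law of the draws is either equivalent or singular to the law obtained from any other positive sequence $v$. When $\sum1/w_i=\infty$, equivalence holds if and only if $\log(v/w)$ is finite for an explicit seminorm of Sobolev type. The same seminorm gives the total variation distance between the laws of $N$ independent paths up to universal constants, and we obtain bounds for paths of finite length. The criterion also implies equivalence for edge-reinforced random walks on every finite graph. It is necessary there when $w$ grows at most linearly and $v/w$ is monotone. As applications, we find which departures from the ant model of Deneubourg et al.\ can be detected in one experiment, and which reinforcement rules can be confused with a coin of unknown bias.
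\end{abstract}

\section{Introduction}

P\'olya's urn \cite{Polya} is the oldest model of reinforcement, and it already raises a statistical difficulty. Its draws have the law of independent tosses of a coin whose bias is uniform on $[0,1]$. Another initial composition only changes the density of this bias. The two laws are therefore equivalent, and no observer can tell them apart with certainty, even after infinitely many draws.

The usual generalization is defined by a \emph{weight sequence}, that is, a sequence $w=(w_i)_{i\ge0}$ of positive numbers. Write $X_k=1$ if the $k$-th ball is red, $X_k=0$ if it is black, and $Z_k=X_1+\dots+X_k$. The law $\pr_w$ of the draws is given by
\begin{equation}\label{eq:model}
\pr_w(X_{k+1}=1\mid X_1,\dots,X_k)=\frac{w_{Z_k}}{w_{Z_k}+w_{k-Z_k}}\;.
\end{equation}
Deneubourg et al.\ \cite{Den} used $w_i=(c+i)^\alpha$ to describe ants choosing between the two branches of a fork. The same class of urns models competition between technologies and the growth of neurons \cite{GG,KK}. In these applications the weights cannot be measured and must be inferred from the choices.

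Le Goff and Soulier \cite{LS} began the statistical study of this model. They constructed efficient parametric estimators from many independent paths of fixed length. They chose this framework because of obstructions to estimation on a single path, such as the boundedness of the Fisher information on $c$ when $\alpha=1$. Their work raises two questions. Which features of $w$ does one path determine? How many paths are needed to see the others?

We answer both questions for every nondecreasing $w$, with no parametric or smoothness assumption. The case of interest is $\sum1/w_i=\infty$. Put $\sigma_i^2=w_i^2\sum_{l\le i}w_l^{-2}$. We prove that $\pr_v$ is equivalent to $\pr_w$ if
\begin{equation}\label{eq:criterion}
\log\frac{v_i}{w_i}=a_i+b_i\quad\text{with}\quad\sum_ia_i^2+\sum_i\sigma_i^2(b_i-b_{i-1})^2<\infty\;,
\end{equation}
and singular to $\pr_w$ otherwise. The infimum of the sum in \eqref{eq:criterion} also determines, up to a universal factor, the number of paths needed to test $w$ against $v$. We then extend the criterion to edge-reinforced walks on finite graphs. Some unbounded reinforcements turn out to be undetectable: with weights $\log(2+i)$, the reinforced walk on any finite graph has a law equivalent to that of the simple random walk.

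The model for such statements is Kakutani's theorem on product measures \cite{Kak}. Similar dichotomies have been derived from tail triviality \cite{LM} and proved for classes of Markov measures \cite{AR}. For urns, the tail $\sigma$-field may be nontrivial and the transition probabilities may approach zero, and we show that the dichotomy can fail if $w$ is not monotone. The general theorem of Kabanov, Liptser and Shiryaev \cite{KLS} reduces absolute continuity to the convergence of a random series, but gives neither a zero-one law nor a condition on the weights. For linear edge reinforcement, Ding and Anantharam \cite{DA1,DA2} computed relative entropies and showed that one trajectory does not determine the initial weights. They rely on the explicit mixing measure of the linear case. The asymptotic composition of the urn \eqref{eq:model} is well understood \cite{Davis,KK,Oli,GG}. In particular, the series $\sum w_i^{-2}$ is known to decide whether one color eventually stays ahead \cite{Oli}. We know of no earlier classification of the laws $\pr_w$ themselves.

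Section~\ref{sec:main} states the results for one path, for several paths and for graphs. Section~\ref{sec:appli} applies them to path selection by ants. Section~\ref{sec:conclusion} discusses what remains open, and all the proofs are gathered in Section~\ref{sec:proofs}.

\section{Identification of the weights}\label{sec:main}

Let $w$ be a nondecreasing weight sequence, and set
\[
t_i=\sum_{l=0}^i\frac1{w_l}\;,\qquad s_i^2=\sum_{l=0}^i\frac1{w_l^2}\;,\qquad\sigma_i=w_is_i\;.
\]
The sequence $\sigma$ is increasing and $\sigma_i^2\ge i+1$. We denote the limits of $t_i$ and $s_i$ by $t_\infty$ and $s_\infty$. For a real sequence $h$ and $0\le n\le\infty$, define
\begin{equation}\label{eq:norm}
\|h\|_{w,n}^2=\inf_b\Big\{\sum_{i=0}^n(h_i-b_i)^2+\sum_{i=1}^n\sigma_i^2(b_i-b_{i-1})^2\Big\}\;,\qquad\|h\|_w=\|h\|_{w,\infty}\;,
\end{equation}
where the infimum is over all real sequences $b$. This seminorm vanishes on constants, in agreement with the fact that proportional weights define the same urn. Throughout, $v$ is a second weight sequence, not necessarily monotone, and
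\[
h_i=\log(v_i/w_i)\;.
\]

\subsection{A single path}

\begin{theorem}\label{theo:dicho}
Let $w$ be a nondecreasing weight sequence and $v$ any weight sequence. Then $\pr_w$ and $\pr_v$ are either equivalent or mutually singular.
\begin{enumerate}[(i)]
\item If $\sum1/w_i=\infty$, they are equivalent if and only if $\|h\|_w<\infty$.
\item If $\sum1/w_i<\infty$, they are equivalent if and only if $\sum1/v_i<\infty$.
\end{enumerate}
The same statements hold for the urn with any finite number $d\ge2$ of colors.
\end{theorem}

Section~\ref{sec:proof-dicho} contains the proof. Part (ii) is an immediate consequence of Rubin's theorem \cite{Davis}, and is included to complete the classification.

In the singular case, the likelihood ratio test on one path is eventually correct almost surely. In the equivalent case, a sequence of statistics which converges in probability to a constant under one law has the same limit under the other. Hence any feature of the weights which can be estimated consistently from one path is constant on the classes described by the theorem.

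\begin{remark}\label{rem:counter}
The monotonicity of $w$ cannot be dropped. Section~\ref{sec:proof-counter} gives two weight sequences whose laws are neither equivalent nor singular.
\end{remark}

\subsection{Several paths}

Let $\pr_w^{N,n}$ be the law of $N$ independent paths of length $n\le\infty$ of the two-colored urn. For finite $n$, this is the sampling scheme of \cite{LS}. Let $\dtv$ denote the total variation distance, with values in $[0,1]$.

\begin{theorem}\label{theo:tv}
There are universal constants $c_1,C_1>0$ with the following property. For every nondecreasing weight sequence $w$ with $\sum1/w_i=\infty$, every weight sequence $v$ and every $N\ge1$,
\begin{equation}\label{eq:tv-inf}
c_1\min\big(1,\sqrt N\|h\|_w\big)\le\dtv(\pr_w^{N,\infty},\pr_v^{N,\infty})\le C_1\min\big(1,\sqrt N\|h\|_w\big)\;.
\end{equation}
For finite $n$, whether or not $\sum1/w_i$ diverges,
\begin{equation}\label{eq:tv-fin}
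c_1\min\big(1,\sqrt N\|h\|_{w,m}\big)\le\dtv(\pr_w^{N,n},\pr_v^{N,n})\le C_1\min\big(1,\sqrt N\|h\|_{w,n}\big)\;,
\end{equation}
where the lower bound holds for every $m$ such that $t_m+16s_m\le t_{\lfloor n/2\rfloor}$.
\end{theorem}

The upper bounds are proved in Section~\ref{sec:proof-upper} and the lower bounds in Section~\ref{sec:proof-lower}. By \eqref{eq:tv-inf}, the number of infinite paths needed to test $w$ against $v$ with both errors below $5\%$ is $\max(1,\|h\|_w^{-2})$, up to a universal factor.

The following growth condition is not needed in Theorems~\ref{theo:dicho} and~\ref{theo:tv}. When it holds, one may take $m=\lfloor n/K\rfloor$ in \eqref{eq:tv-fin}, with $K$ depending only on $A$; see \eqref{eq:growth}.

\begin{hyp}\label{hyp:linear}
There is a constant $A$ such that $w_j/(j+1)\le Aw_i/(i+1)$ for all $i\le j$.
\end{hyp}

\subsection{Generalization to graphs}

Let $G$ be a finite connected simple graph whose edge set $\Ed$ has at least two elements, and fix a starting vertex. Let $X_k$ now be the position of a walk, and $Z_k(e)$ the number of crossings of the edge $e$, in either direction, up to time $k$. The edge-reinforced walk leaves $X_k$ along an edge $e\ni X_k$ chosen with probability proportional to $w_{Z_k(e)}$. We denote its law by $\pr_w^G$.

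\begin{theorem}\label{theo:graph}
Let $w$ be a nondecreasing weight sequence and $v$ any weight sequence.
\begin{enumerate}[(i)]
\item If $\|h\|_w<\infty$, then $\pr_w^G$ and $\pr_v^G$ are equivalent. The upper bounds of Theorem~\ref{theo:tv} hold for the walk, with a constant depending only on $|\Ed|$.
\item If $\|h\|_w=\infty$, $w$ satisfies Assumption~\ref{hyp:linear} and $v/w$ is eventually monotone, then $\pr_w^G$ and $\pr_v^G$ are singular.
\end{enumerate}
\end{theorem}

The two parts are proved in Sections~\ref{sec:proof-upper} and~\ref{sec:proof-graph}. Thus, when $\sum1/w_i=\infty$, no finite graph separates two rules which a single fork cannot separate. Under the side conditions of (ii), the criterion does not depend on the graph.

\section{Application to path selection by ants}\label{sec:appli}

\subsection{Departures from power weights}

For $w_i=(c+i)^\alpha$ with $c>0$, the order of $\sigma_i^2$ is $i$ if $0\le\alpha<1/2$, it is $i\log i$ if $\alpha=1/2$, and it is $i^{2\alpha}$ if $\alpha>1/2$. The criterion then gives the following list, checked in Section~\ref{sec:proof-cor}.

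\begin{corollary}\label{cor:power}
Let $w_i=(c+i)^\alpha$ with $c>0$ and $0\le\alpha\le1$. Let $c'>0$, $\beta\ne0$ and $\gamma>0$. For the urn, and for the walk on any graph $G$ as above, the laws associated with $w$ and $v$ are singular under the condition shown, and equivalent otherwise.
\begin{center}
\begin{tabular}{|l|l|}\hline
$v_i$&Condition for singularity\\\hline
$(c'+i)^{\alpha'}$&$\alpha'\ne\alpha$\\
$w_i\,\{\log(2+i)\}^\beta$&$\alpha\ge1/2$\\
$w_i\exp(\{\log(2+i)\}^\gamma)$&$\alpha\ge1/2$ or $\gamma\ge1/2$\\
$w_i\,\{1+(1+i)^{-\gamma}\}$&$\gamma\le\alpha-1/2$\\\hline
\end{tabular}
\end{center}
\end{corollary}

The first line and Theorem~\ref{theo:dicho}(ii) delimit the negative conclusion of \cite[Section~3.3]{LS}. One path at a fork never determines $c$, and cannot separate two exponents larger than $1$. It does separate an exponent $\alpha\le1$ from any other, as the fluctuation results of \cite{KK} suggest. The other lines show that more of the rule becomes visible once $\alpha$ reaches $1/2$. At the opposite end, take $\alpha=0$ in the second line. Ants whose response to the pheromone is logarithmic produce a path with exactly the same almost sure properties as fair coin tossing.

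\subsection{Reinforcement or heterogeneity}

A preference for one branch may be caused by reinforcement. It may also come from a fixed bias which differs between experiments, the ants choosing independently. This is the classical problem of true and apparent contagion \cite{Feller}. By de Finetti's theorem, the second explanation corresponds to the exchangeable laws on $\{0,1\}^{\mathbb N}$. Hill, Lane and Sudderth \cite{HLS} determined which processes are exactly exchangeable in a related class of urns. We determine which urns \eqref{eq:model} can be confused with an exchangeable sequence.

\begin{theorem}\label{theo:exch}
Let $w$ be a nondecreasing weight sequence with $\sum1/w_i=\infty$. Exactly one of the following holds.
\begin{enumerate}[(i)]
\item One can write $\log w_i=a_i+b_i$ with $\sum a_i^2+\sum i(b_i-b_{i-1})^2<\infty$, and $\pr_w$ is equivalent to fair coin tossing.
\item There is $\kappa>0$ with $\sum\{w_i/(i+1)-\kappa\}^2<\infty$, and $\pr_w$ is equivalent to the law of P\'olya's urn.
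\item $\pr_w$ is singular to every exchangeable law.
\end{enumerate}
\end{theorem}

This is proved in Section~\ref{sec:proof-exch}.

\section{Concluding remarks}\label{sec:conclusion}

The two terms of \eqref{eq:criterion} have different origins. The urn can be generated by two independent exponential clocks, one for each color. A square summable perturbation $a$ would remain undetectable even if the ringing times were observed. The perturbation $b$ is hidden because only the order of the rings is observed, so that a slow change of speed common to both clocks is not seen. Theorem~\ref{theo:dicho} says that there is no other source of ambiguity.

The classification is complete for urns with nondecreasing weights. On graphs, our proof of singularity uses the two side conditions of Theorem~\ref{theo:graph}(ii). Some restriction is necessary: on a star with the walk started at the center, the weights of odd index play no role. We leave open the exact criterion for oscillating ratios $v/w$ on a general graph, and the case of vertex reinforcement. The constants in Theorem~\ref{theo:tv} have not been optimized.

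\section{Proofs}\label{sec:proofs}

\subsection{Notation and classical tools}

The sequence $w$ is nondecreasing, except in Section~\ref{sec:proof-counter}. The letters $c$ and $C$ now denote positive constants which may change from line to line. Put $\phi(y)=\min(1,y^2)$ and $\nabla b_i=b_i-b_{i-1}$. For $i\le j$, put $x_{ij}=(t_j-t_i)/s_i$. Since $1/w_l\le1/w_i\le s_i$ for $l\ge i$,
\begin{equation}\label{eq:elem}
s_j^2\le s_i^2\Big(1+\frac{x_{ij}}{\sigma_i}\Big)\le s_i^2(1+x_{ij})\;,\qquad x_{i,j+1}\le x_{ij}+1\;,\qquad x_{ij}\ge\frac{j-i}{\sigma_j}\;.
\end{equation}
Under Assumption~\ref{hyp:linear}, we have $t_\infty=\infty$ and, for integers $i\ge1$ and $K\ge3$,
\begin{equation}\label{eq:growth}
\sigma_i\le2A(i+1)\;,\qquad\sigma_{2i}\le4A\sigma_i\;,\qquad x_{i,Ki}\ge\frac1{2A^2}\sum_{l=i+1}^{Ki}\frac1{l+1}\ge\frac{\log(K/3)}{2A^2}\;.
\end{equation}

\paragraph{Rubin's construction.} Give each color a clock whose successive ringing intervals are independent exponential variables with rates $u_0,u_1,\dots$, the clocks being independent. The order of the rings has law $\pr_u$. If $\sum1/u_i=\infty$, every color is drawn infinitely often almost surely. Otherwise, almost surely only one color is. The same construction gives $\pr_u^G$, if each edge has a clock which runs only while the walk is at one of its endpoints, and the edge is crossed when its clock rings. See \cite{Davis,Sellke}.

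\paragraph{Burkholder's inequalities \cite{Burk}.} For a martingale $M$, write $[M]_n=\sum_{k<n}(M_{k+1}-M_k)^2$. For $\lambda>0$ and $p\ge2$,
\begin{equation}\label{eq:burk}
\pr([M]_\infty\ge\lambda^2)\le\frac3\lambda\sup_n\esp|M_n-M_0|\;,\qquad\esp|M_n-M_0|^p\le C_p\,\esp[M]_n^{p/2}\;.
\end{equation}

\paragraph{The Kabanov--Liptser--Shiryaev criterion \cite{KLS}.} Let $(p_f)$ and $(q_f)$ be the conditional laws of step $k+1$ given the past, under the weights $w$ and $v$. Let $H_k=\sum_f(\sqrt{p_f}-\sqrt{q_f})^2$. Then $\pr_w\perp\pr_v$ if and only if $\sum H_k=\infty$ $\pr_w$-a.s., and $\pr_w\ll\pr_v$ if and only if $\sum H_k<\infty$ $\pr_w$-a.s. This applies to the walk as well as to the urn.

\subsection{A general bound on the spread of the counts}

In this section and the next, we treat urns and walks together and omit the superscript $G$. For an urn, $\Ed$ is the set of colors, $Z_k(e)$ is the number of draws of the color $e$, and any two distinct colors are called adjacent. For a walk, two distinct edges are adjacent if they share a vertex. Given weights $u$, define
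\[
\Gamma_k(e)=\sum_{l<Z_k(e)}\frac1{u_l}\;.
\]
Martingales built from these sums are classical \cite{Davis,Sellke}. On a graph we correct them by solving a Poisson equation, a method used for linear reinforcement in \cite{ST}.

\begin{lemma}\label{lem:mart}
Let $u$ be any weight sequence and let $e,e'$ be adjacent. Then $\Gamma_k(e)-\Gamma_k(e')=M_k+\eta_k$, where $M$ is a $\pr_u$-martingale, $M_0=\eta_0=0$, and the following hold.
\begin{enumerate}[(i)]
\item If step $k+1$ raises a count from $l$ to $l+1$, then $|M_{k+1}-M_k|\le2/u_l$. If this step crosses $e$ or $e'$ starting from their common vertex, then also $|M_{k+1}-M_k|\ge1/u_l$.
\item For $k\le n$,
\[
|\eta_n-\eta_k|\le\sum_{f\in\Ed}\Big\{\frac1{u_{Z_k(f)}}+\frac1{u_{Z_n(f)}}+\sum_{l=Z_k(f)+1}^{Z_n(f)}\Big|\frac1{u_l}-\frac1{u_{l-1}}\Big|\Big\}\;.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For an urn, all the processes $\Gamma(e)$ have the same drift, and we take $\eta=0$.

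For a walk, write $e=\{o,y\}$ and $e'=\{o,z\}$. At time $k$, give each edge $f$ the resistance $r_f=1/u_{Z_k(f)}$. Let $U_k$ be the potential of the unit current from $y$ to $z$, with $U_k(z)=0$. Thus, at every vertex $x$,
\begin{equation}\label{eq:poisson}
\sum_{x'\sim x}\frac{U_k(x')-U_k(x)}{r_{\{x,x'\}}}=\ind_{\{x=z\}}-\ind_{\{x=y\}}\;.
\end{equation}
Define $M_{k+1}-M_k$ as the increment of $\Gamma(e)-\Gamma(e')$ plus $U_k(X_{k+1})-U_k(X_k)$. If $X_k=x$, the drift of $\Gamma(e)-\Gamma(e')$, multiplied by the total weight at $x$, is $\ind_{\{x\in e\}}-\ind_{\{x\in e'\}}=\ind_{\{x=y\}}-\ind_{\{x=z\}}$. By \eqref{eq:poisson}, $M$ is a martingale.

A unit current has intensity at most $1$ in every edge, so $U_k$ varies by at most $r_f$ along $f$. By the maximum principle, $0=U_k(z)\le U_k\le U_k(y)\le\sum_fr_f$. This gives (i).

Differentiating the inverse of the Laplacian grounded at $z$ shows that $\partial U_k(x)/\partial r_f$ is the product of two intensities in $f$: that of the unit current from $y$ to $z$, and that of the unit current from $x$ to $z$. Its modulus is therefore at most $1$. Now (ii) follows from
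\[
\eta_n-\eta_k=U_k(X_k)-U_n(X_n)+\sum_{l=k+1}^n(U_l-U_{l-1})(X_l)\;.\qedhere
\]
\end{proof}

Let $\tau_j\le j|\Ed|$ be the first time at which some count equals $j$. For $i<j$, let $\Omega_{ij}$ be the event that some count is at most $i$ at time $\tau_j$. Equivalently, at some time one count is at most $i$ while another is at least $j$.

Fix a sequence $b$ with $B^2=\sum_{i\ge1}\sigma_i^2(\nabla b_i)^2<\infty$. Until the end of Section~\ref{sec:proof-upper}, constants depend only on $|\Ed|$ and on an upper bound for $B$. Since $\sigma_l^{-2}=1-s_{l-1}^2/s_l^2\le\log(s_l^2/s_{l-1}^2)$, the Cauchy--Schwarz inequality gives, for $i\le j$,
\[
|b_j-b_i|\le B\sqrt{\log(s_j^2/s_i^2)}\le2B^2+\tfrac18\log(s_j^2/s_i^2)\;.
\]
Hence, by \eqref{eq:elem},
\begin{equation}\label{eq:slow}
e^{|b_j-b_i|}\le C(s_j/s_i)^{1/4}\le C(1+x_{ij})^{1/8}\;.
\end{equation}

\begin{lemma}\label{lem:tail}
For $u=w$ and for $u=we^b$, we have $\pr_u(\Omega_{ij})\le C(1+x_{ij})^{-4}$ for all $i<j$.
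\end{lemma}

\begin{proof}
The first case is the second with $b=0$. Fix $i<j$ and write $x=x_{ij}$. We may assume $x\ge1$. Since multiplying $u$ by a constant does not change $\pr_u$, we may also assume $b_i=0$.

Let $\hat s^2=\sum_{l\le j}u_l^{-2}$. For $l\le i$, \eqref{eq:slow} gives $u_l^{-2}\le Cw_l^{-2}s_i/s_l\le Cs_i(s_l-s_{l-1})$, with $s_{-1}=0$. The terms with $i<l\le j$ contribute at most $C(1+x)^{1/4}s_j^2$. Therefore
\[
\hat s\le C(1+x)^{5/8}s_i\;.
\]
As $w$ is nondecreasing, $1/u_l-1/u_{l-1}\le(1-e^{\nabla b_l})/u_l\le|\nabla b_l|/u_l$. The positive increments of $1/u$ on $\{0,\dots,j\}$ thus add up to at most $B\hat s$, and its total variation there is at most $(1+2B)\hat s$. In Lemma~\ref{lem:mart} we then have $|\eta_{\tau_j}|\le C\hat s$ and $[M]_{\tau_j}\le4|\Ed|\hat s^2$.

Any two elements of $\Ed$ are joined by a chain of adjacent ones. By \eqref{eq:burk}, the variable $\max_e\Gamma_{\tau_j}(e)-\min_e\Gamma_{\tau_j}(e)$ therefore has $L^{16}$ norm at most $C\hat s$. On $\Omega_{ij}$, this variable is at least
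\[
\sum_{l=i}^{j-1}\frac1{u_l}\ge c(1+x)^{-1/8}xs_i\ge c(1+x)^{1/4}\hat s\;.
\]
Markov's inequality concludes the proof.
\end{proof}

\subsection{Equivalence and the upper bounds}\label{sec:proof-upper}

The next proposition contains Theorem~\ref{theo:graph}(i), the upper bounds of Theorem~\ref{theo:tv}, and the equivalence in Theorem~\ref{theo:dicho}(i).

\begin{proposition}\label{prop:upper}
For an urn or a walk, $\|h\|_w<\infty$ implies that $\pr_w$ and $\pr_v$ are equivalent. For all $N$ and $n\le\infty$, we have $\dtv(\pr_w^{N,n},\pr_v^{N,n})\le C\sqrt N\|h\|_{w,n}$, where $C$ depends only on $|\Ed|$.
\end{proposition}

\begin{proof}
Write $h=a+b$ with $\|a\|_2^2=\sum a_i^2<\infty$ and $B<\infty$, and let $\tilde w=we^b$.

\emph{From $w$ to $\tilde w$.} Let $(u,u')$ be $(w,\tilde w)$ or $(\tilde w,w)$. We show that the relative entropy of $\pr_u$ with respect to $\pr_{u'}$ is at most $CB^2$. Let $(p_f)$ be the conditional law of step $k+1$ under $\pr_u$, and let $Z_k^*=\max_fZ_k(f)$. Under $\pr_{u'}$ this law is proportional to $p_fe^{y_f}$, where $y_f=\pm(b_{Z_k(f)}-b_{Z_k^*})$. The relative entropy of this step is
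\[
\log\sum_fp_fe^{y_f}-\sum_fp_fy_f\le\sum_fp_f(e^{y_f}-1-y_f)\le\sum_fp_fy_f^2e^{|y_f|}\;.
\]
Let $J=J(f,i)\ge i$ be the largest count just before the count of $f$ goes from $i$ to $i+1$, with $J=i$ if this never happens. By the chain rule, the total relative entropy is at most
\begin{equation}\label{eq:kl}
\sum_{f\in\Ed}\sum_{i\ge0}\esp_u\big[(b_J-b_i)^2e^{|b_J-b_i|}\big]\;.
\end{equation}

Put $\zeta=x_{iJ}$. Since $\{J\ge j\}\subset\Omega_{ij}$ for $j>i$, Lemma~\ref{lem:tail} gives $\pr_u(\zeta\ge x)\le C(1+x)^{-4}$ for all $x>0$. By the Cauchy--Schwarz inequality, $(b_J-b_i)^2\le s_i\zeta\sum_{l=i+1}^Jw_l(\nabla b_l)^2$. Using \eqref{eq:slow}, the expectation in \eqref{eq:kl} is at most
\[
C\sum_{l>i}s_iw_l(\nabla b_l)^2\,\esp_u\big[(1+\zeta)^2\ind_{\{\zeta\ge x_{il}\}}\big]\le C\sum_{l>i}\frac{\sigma_l(\nabla b_l)^2}{(1+x_{il})^2}\;.
\]
By \eqref{eq:elem}, $\sum_{i<l}(1+x_{il})^{-2}\le\sum_{r\ge1}(1+r/\sigma_l)^{-2}\le\sigma_l$. Hence \eqref{eq:kl} is at most $CB^2$. Both relative entropies are finite, so $\pr_w$ and $\pr_{\tilde w}$ are equivalent. By Pinsker's inequality, the distance between the laws of $N$ paths is at most $C\sqrt NB$.

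\emph{From $\tilde w$ to $v=\tilde we^a$.} The Hellinger affinity of two exponential laws whose rates have ratio $e^{a_i}$ is $1/\cosh(a_i/2)\ge e^{-a_i^2/8}$. By Kakutani's theorem \cite{Kak}, the two families of clocks have equivalent laws. For $N$ paths, their affinity $\rho$ is at least $\exp(-N|\Ed|\|a\|_2^2/8)$, so their distance is at most $\sqrt{1-\rho^2}\le\sqrt{N|\Ed|}\,\|a\|_2$. The paths are a fixed function of the clocks, and both conclusions pass to them.

This proves equivalence. For the bound with $n=\infty$, we may assume $\|h\|_w<1$ and take the infimum over decompositions with $B\le1$. For finite $n$, given $b_0,\dots,b_n$, set $b_i=b_n$ and replace $v_i$ by $w_ie^{b_n}$ for $i>n$. This does not change $\pr_v^{N,n}$, and the same bound applies.
\end{proof}

\subsection{Proof of the lower bounds in Theorem~\ref{theo:tv}}\label{sec:proof-lower}

We return to two colors and assume $t_\infty=\infty$. This is no restriction in \eqref{eq:tv-fin}, where we may replace $w_i$ by $w_n$ for $i>n$. Let $(\xi_l)$ and $(\xi'_l)$ be independent standard exponential variables. The red and black clocks ring at the times
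\[
T_i=\sum_{l\le i}\xi_l/w_l\;,\qquad T'_i=\sum_{l\le i}\xi'_l/w_l\;.
\]
Put $Y_i=T'_i-T_i$. Comparing characteristic functions shows that $\xi'_l-\xi_l$ has the law of a centered Gaussian variable with random variance $2\xi_l$. Hence $Y_i$ has the law of a centered Gaussian variable with random variance $V_i=2\sum_{l\le i}\xi_l/w_l^2$. Let $J_i$ be the black count at the moment when the red count goes from $i$ to $i+1$.

\begin{lemma}\label{lem:minor}
There is a universal $c>0$ such that $\pr_w(J_i=j)\ge c/(w_js_i)$ whenever $i<j$ and $x_{ij}\le16$.
\end{lemma}

\begin{proof}
The density of $T'_j$ at $t$ is $w_j\pr(T'_{j-1}<t<T'_j)$. So $w_j\pr_w(J_i=j)$ is the density of $T'_j-T_i$ at $0$. This equals $\esp[g(T'_j-T'_i)]$, where $g$ is the even density of $Y_i$.

We have $\esp V_i=2s_i^2$ and $\esp V_i^2\le2(\esp V_i)^2$. The inequalities of Paley--Zygmund and Markov give $\pr(s_i^2\le V_i\le32s_i^2)\ge1/8-1/16$. Hence $g\ge c/s_i$ on $[0,32s_i]$. Finally, $T'_j-T'_i$ has mean at most $16s_i$, so it lies in this interval with probability at least $1/2$.
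\end{proof}

The next lemma builds a decomposition of $h$ from local medians.

\begin{lemma}\label{lem:median}
There is a universal $\epsilon>0$ with the following property. For every $h$, there are numbers $d_i\ge0$ such that $\|h\|_{w,m}^2\le17\sum_{i\le m}d_i^2$ for all $m\le\infty$, and such that each event
\[
F_i=\{J_i>i,\ x_{iJ_i}\le16,\ |h_i-h_{J_i}|\ge d_i\}
\]
has probability at least $2\epsilon$.
\end{lemma}

\begin{proof}
Let $n_0=0$, and let $n_{k+1}$ be the least $j$ with $x_{n_kj}\ge1$. Put $I_0=\{0\}$, $I_k=\{n_{k-1}+1,\dots,n_k\}$ and $S_k=s_{n_k}$. For $k\ge1$, put $\ell_k=t_{n_k}-t_{n_{k-1}}$. By \eqref{eq:elem},
\[
S_{k-1}\le\ell_k\le2S_{k-1}\;,\qquad S_k\le2S_{k-1}\;.
\]
Let $\mu_k$ be the probability on $I_k$ given by $\mu_k(j)=1/(w_j\ell_k)$, and let $\bar h_k$ be a median of $h$ under $\mu_k$. For $i\in I_k$, define
\[
d_i=\max\big(|h_i-\bar h_{k+1}|,|h_i-\bar h_{k+2}|\big)\;.
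\]

Let $i\in I_k$, $r\in\{1,2\}$ and $j\in I_{k+r}$. Then $t_j-t_i\le8S_k\le16s_i$ and $\ell_{k+r}\ge s_i$. Lemma~\ref{lem:minor} gives $\pr_w(J_i=j)\ge c\mu_{k+r}(j)$. By the definition of a median, the set of $j$ with $|h_i-h_j|\ge|h_i-\bar h_{k+r}|$ has $\mu_{k+r}$-measure at least $1/2$. Choosing the $r$ which realizes $d_i$, we get $\pr_w(F_i)\ge c/2$.

Now set $b_{n_k}=\bar h_{k+2}$, and let $b_i$ be an affine function of $t_i$ between consecutive indices $n_k$. For $i\in I_k$, $b_i$ lies between $\bar h_{k+1}$ and $\bar h_{k+2}$, so $|h_i-b_i|\le d_i$. If $k\ge1$, we also have
\[
\sigma_i|\nabla b_i|=\frac{s_i}{\ell_k}\,|\bar h_{k+2}-\bar h_{k+1}|\le4d_i\;.
\]
Inserting this $b$ in \eqref{eq:norm} finishes the proof.
\end{proof}

Let $m$ and $n$ be as in \eqref{eq:tv-fin}. Put $\delta=\dtv(\pr_w^{N,n},\pr_v^{N,n})$ and $\Phi_m=\sum_{i\le m}\phi(d_i)$. Reveal the $Nn$ draws one at a time, and let $L_k$ be the likelihood ratio of $v$ against $w$ after $k$ of them. Under $w$, this is a martingale with $L_0=1$ and $\esp|L_k-1|\le2\delta$.

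Suppose that step $k+1$ draws a color with count $i$, while the other color has count $j>i$. Put $y=h_i-h_j$. Since $w_i\le w_j$,
\begin{equation}\label{eq:jump}
\Big(\frac{L_{k+1}}{L_k}-1\Big)^2=\Big(\frac{e^y-1}{1+e^yw_i/w_j}\Big)^2\ge\tanh^2(y/2)\ge\frac{\phi(y)}5\;.
\end{equation}

Let $W$ be the sum over the $N$ paths of $\sum_{i\le m}\phi(d_i)\ind_{F_i}$. Since $W\le N\Phi_m$ and $\esp W\ge2\epsilon N\Phi_m$,
\begin{equation}\label{eq:reverse}
\pr(W\ge\epsilon N\Phi_m)\ge\epsilon\;.
\end{equation}
On $F_i$ with $i\le m$, we have $t_{J_i}\le t_m+16s_m$, so $i<J_i\le n/2$. The corresponding red draw is thus among the first $n$ of its path. By \eqref{eq:jump}, $[L]_{Nn}\ge W/20$ on the event $\{\min_kL_k\ge1/2\}$. By Doob's inequality, this event fails with probability at most $4\delta$. Hence, if $\Phi_m>0$, \eqref{eq:burk} and \eqref{eq:reverse} give
\[
\epsilon\le4\delta+6\delta\sqrt{20/(\epsilon N\Phi_m)}\;.
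\]
Therefore $\delta^2\ge c\min(1,N\Phi_m)=c\min(1,N\sum_{i\le m}d_i^2)$. Lemma~\ref{lem:median} now gives the lower bound in \eqref{eq:tv-fin}. Letting $n$ and then $m$ tend to infinity before applying the lemma gives the one in \eqref{eq:tv-inf}.\qed

\subsection{A zero-one law and the proof of Theorem~\ref{theo:dicho}}\label{sec:proof-dicho}

We keep the setting of Section~\ref{sec:proof-lower}. Call an event \emph{asymptotic} if, for every $n$, it is almost surely determined by $Y_n$ and $(\xi_l,\xi'_l)_{l>n}$. If $s_\infty<\infty$, the martingales $T_i-t_i$ and $T'_i-t_i$ converge almost surely, and we put $Y=\lim Y_i$.

\begin{lemma}\label{lem:asymp}
Let $F$ be asymptotic. If $s_\infty=\infty$, then $\pr(F)\in\{0,1\}$. If $s_\infty<\infty$, then $Y$ has a positive density on $\Rset$, and $F=\{Y\in\Lambda\}$ almost surely for some Borel set $\Lambda$.
\end{lemma}

\begin{proof}
Suppose $s_\infty=\infty$, so that $V_n\to\infty$ almost surely. The conditional probability of $F$ given $(\xi_l,\xi'_l)_{l\le k}$ has the form $\pi_k(Y_k)$. For $n>k$ and almost every $y$, we have $\pi_k(y)=\esp[\pi_n(y+Y_n-Y_k)]$. The Gaussian representation of $Y_n-Y_k$ gives, for almost all $y$ and $y'$,
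\[
|\pi_k(y)-\pi_k(y')|\le\esp\min\big(1,|y-y'|/\sqrt{V_n-V_k}\big)\;,
\]
which tends to $0$ as $n\to\infty$. So $F$ is independent of $(\xi_l,\xi'_l)_{l\le k}$ for every $k$, and is trivial.

Suppose $s_\infty<\infty$, and let $\Xi=(\xi_l,\xi'_l)_{l\ge1}$. The variable $Y_0$ has a positive density and is independent of $\Xi$, while $Y-Y_0$ is a function of $\Xi$. So the law of $(Y,\Xi)$ is equivalent to the product of Lebesgue measure and the law of $\Xi$. Since $Y_n=Y-\sum_{l>n}(\xi'_l-\xi_l)/w_l$, for almost every $y$ the section of $F$ at $Y=y$ is a tail event of $\Xi$, up to a null set. Kolmogorov's zero-one law gives the result.
\end{proof}

Let $Q$ be the sum of $\phi(h_i-h_j)$ over all the steps of one infinite path at which a color with count $i$ is drawn while the other has count $j>i$.

\begin{lemma}\label{lem:01}
The event $\{Q<\infty\}$ has $\pr_w$-probability $0$ or $1$.
\end{lemma}

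\begin{proof}
Let $R(t)$ and $R'(t)$ be the numbers of rings of the two clocks up to time $t$. In continuous time, the sum defining $Q$ has jumps bounded by $1$, and the terminal value of its compensator is
\[
D(R,R')=\int_0^\infty w_{\min(R(t),R'(t))}\,\phi\big(h_{R(t)}-h_{R'(t)}\big)\,dt\;.
\]
By L\'evy's extension of the Borel--Cantelli lemma, $\{Q<\infty\}=\{D(R,R')<\infty\}$ almost surely. This event is asymptotic, so Lemma~\ref{lem:asymp} settles the case $s_\infty=\infty$.

If $s_\infty<\infty$, the event is $\{Y\in\Lambda\}$, and by exchanging the colors we may take $\Lambda=-\Lambda$. Assume that $\Lambda$ has positive measure. We show that its complement is null.

Take three independent clocks with counting processes $R^1,R^2,R^3$, and put $Y^{pq}=\lim_i(T_i^q-T_i^p)$. Then $Y^{13}=Y^{12}+Y^{23}$. Conditioning on all the ringing intervals except the first of each clock shows that $(Y^{12},Y^{23})$ has a positive density on $\Rset^2$. If $Y^{23}>0$, then $R^2(t)\ge R^3(t)$ for large $t$. For such $t$, $\min(R^1,R^3)$ is at most both $\min(R^1,R^2)$ and $\min(R^2,R^3)$. Since $w$ is nondecreasing and $\phi(y+y')\le2\phi(y)+2\phi(y')$, the finiteness of $D(R^1,R^2)$ and $D(R^2,R^3)$ then implies that of $D(R^1,R^3)$. Consequently
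\begin{equation}\label{eq:semigroup}
y+y'\in\Lambda\quad\text{for almost every }(y,y')\in\Lambda^2\text{ with }y'>0\;.
\end{equation}

We finish with Steinhaus's argument. Let $\Lambda_0\subset\Lambda\cap(0,\infty)$ be bounded and of positive measure. The convolution $\ind_{-\Lambda_0}*\ind_{\Lambda_0}$ is continuous and positive at $0$. By \eqref{eq:semigroup}, it vanishes almost everywhere outside $\Lambda$. Hence $\Lambda$ contains almost all of some interval $(0,r)$. By \eqref{eq:semigroup} again, it contains almost all of $(0,2^kr)$ for every $k$. Symmetry completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:dicho}]
Suppose $t_\infty=\infty$. By Proposition~\ref{prop:upper}, it remains to show that $\|h\|_w=\infty$ implies singularity. Take two colors. By Lemma~\ref{lem:median}, $\Phi_m\to\infty$. Applying \eqref{eq:reverse} with $N=1$ and using $Q\ge W$, we get $\pr_w(Q=\infty)\ge\epsilon$. By Lemma~\ref{lem:01}, $Q=\infty$ almost surely.

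The likelihood ratio $L$ of one path is a positive martingale, so $[L]_\infty<\infty$ almost surely by \eqref{eq:burk}. On $\{\lim L_k>0\}$, \eqref{eq:jump} gives $Q\le5[L]_\infty/\inf_kL_k^2<\infty$. Therefore $L_k\to0$ $\pr_w$-almost surely, which means that $\pr_w\perp\pr_v$.

With $d$ colors, singularity follows from Rubin's theorem if $\sum1/v_i<\infty$. Otherwise, erasing all but two colors yields two-colored urns with weights $w$ and $v$, and we have just shown that these are singular.

Suppose finally $t_\infty<\infty$. Then $\pr_w$ is carried by the countable set of eventually constant sequences. Each of them has positive probability, because $\prod_lw_l/(w_l+r)>0$ for every $r>0$. The same is true of $\pr_v$ if $\sum1/v_i<\infty$. If $\sum1/v_i=\infty$, this set is $\pr_v$-null.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:graph}(ii)}\label{sec:proof-graph}

Changing finitely many $v_i$ gives an equivalent law, by Rubin's construction. So we may assume that $h$ is monotone. We suppose that the laws are not singular, and prove that $\|h\|_w<\infty$.

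By the Kabanov--Liptser--Shiryaev criterion, the event $F=\{\sum_nH_n\le\lambda\}$ has positive $\pr_w^G$-probability for some finite $\lambda$. By Lemma~\ref{lem:tail} and $t_\infty=\infty$, all the counts tend to infinity almost surely. Let $c_0$ and $m_0$ be the constants determined in Step 1, which depend only on $G$ and $A$. By L\'evy's zero-one law, there is a finite initial path, of length $k$ say, with the following two properties. Its smallest count $m$ is at least $m_0$. The law $\pr^*$ obtained by conditioning $\pr_w^G$ on this path satisfies $\pr^*(F)\ge1-c_0/4$. We fix this path, and take $i$ large.

\emph{Step 1: two adjacent counts are far apart.} Put $r_i^2=\sum_{l=m}^iw_l^{-2}$. The ratio $r_i/s_i$ is nondecreasing in $i$. The terms with $m\le l\le2m$ and Assumption~\ref{hyp:linear} give
\begin{equation}\label{eq:ri}
w_m^2r_i^2\ge m/(4A^2)\;.
\end{equation}
Let $j$ be the least index with $x_{ij}\ge\sqrt{\sigma_i}$. Then $\pr^*(\Omega_{ij})\to0$ as $i\to\infty$, by Lemma~\ref{lem:tail}. Also, by \eqref{eq:elem}, $s_j^2-s_i^2=o(s_i^2)$, which is at most $r_i^2$ for large $i$.

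For each pair of adjacent edges $e,e'$, let $\theta$ be the first time at which both counts are at least $i$, and let $M$ be the martingale of Lemma~\ref{lem:mart} with $u=w$. Let $\mathbf M$ be the vector, indexed by the pairs, with coordinates
\[
\Gamma_k(e)-\Gamma_k(e')+M_{\theta\wedge\tau_j}-M_k\;.
\]
Let $\Sigma$ be the sum over the pairs of $[M]_{\theta\wedge\tau_j}-[M]_k$. By Lemma~\ref{lem:mart}(i), $\Sigma\le Cr_i^2$, where $C$ depends only on $G$.

For a lower bound, work outside $\Omega_{ij}$, where $\theta\le\tau_j$ for every pair. Take an edge $e$ with $Z_k(e)=m$, and consider its crossings until its count reaches $i$. Of any two consecutive crossings, at least one starts from a vertex of degree at least $2$. If such a crossing raises the count from $l$ to $l+1$, it contributes at least $w_l^{-2}$ to $\Sigma$, by Lemma~\ref{lem:mart}(i). Hence
\[
\Sigma\ge\frac12\sum_{l=m+1}^{i-1}w_l^{-2}\ge\frac12(r_i^2-2w_m^{-2})\ge\frac{r_i^2}4\;,
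\]
where the last inequality follows from \eqref{eq:ri} if $m_0$ is large enough.

With $\mu=|\esp^*\mathbf M|$, we obtain $\esp^*|\mathbf M|^2=\mu^2+\esp^*\Sigma\ge\mu^2+r_i^2/8$. By \eqref{eq:burk}, $\esp^*|\mathbf M|^4\le C(\mu^2+r_i^2)^2$. The Paley--Zygmund inequality gives $\pr^*(|\mathbf M|\ge r_i/4)\ge2c_0$, with $c_0$ depending only on $G$. On this event, some coordinate has modulus at least $r_i/(4|\Ed|)$. By Lemma~\ref{lem:mart}(ii), $|\eta_\theta-\eta_k|\le2|\Ed|/w_m$. By \eqref{eq:ri}, this is at most $r_i/(8|\Ed|)$ if $m_0$ is large enough.

Since $r_i/s_i$ is bounded below, there is $\delta>0$ such that, for all large $i$, with $\pr^*$-probability at least $c_0$, some pair satisfies
\begin{equation}\label{eq:gap}
|\Gamma_\theta(e)-\Gamma_\theta(e')|\ge\delta s_i\;.
\end{equation}

\emph{Step 2: the gap contributes to $\sum H_n$.} In \eqref{eq:gap}, name the edges so that $e$ has just been crossed. Then $Z_\theta(e)=i$ and $Z_\theta(e')\ge i+\delta\sigma_i$. At one of the times $n\in\{\theta-1,\theta\}$, the walk is at the common vertex of $e$ and $e'$. Since $h$ is monotone,
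\[
|h_{Z_n(e')}-h_{Z_n(e)}|\ge g_i:=|h_{i+\lceil\delta\sigma_i\rceil}-h_i|\;.
\]
By Lemma~\ref{lem:tail} and \eqref{eq:growth}, we can fix $K$ such that $\pr^*(\Omega_{i,Ki})\le c_0/4$ for all $i\ge1$. Outside $\Omega_{i,Ki}$, all the counts at time $n$ are less than $Ki$. Assumption~\ref{hyp:linear} then gives $p_{e'}\ge p_e\ge1/(AK|\Ed|)$. The numbers $\rho_f=\sqrt{q_f/p_f}$ satisfy $|\log(\rho_e/\rho_{e'})|\ge g_i/2$. Hence
\[
H_n\ge p_e\{(1-\rho_e)^2+(1-\rho_{e'})^2\}\ge\tfrac12p_e(1-e^{-g_i/2})^2\ge c\,\phi(g_i)\;.
\]

Let $W_i$ be the sum of $H_{n-1}+H_n$ over the times $n$ at which some count reaches $i$. For large $i$, the event $F\cap\{W_i\ge c\,\phi(g_i)\}$ has $\pr^*$-probability at least $c_0/2$. But $\sum_iW_i\le2\lambda$ on $F$. Taking expectations gives $\sum\phi(g_i)<\infty$, that is, $\sum g_i^2<\infty$.

\emph{Step 3: the decomposition.} Let $n_0=1$ and $n_{l+1}=n_l+\lceil\delta'\sigma_{n_l}\rceil$. By \eqref{eq:growth}, if $\delta'>0$ is small enough, then for large $l$ we have $\sigma_{n_{l+1}}\le4A\sigma_{n_l}$ and $n_{l+2}-n_l\le\delta\sigma_{n_l}$. Set $b_{n_l}=h_{n_{l+1}}$ and interpolate linearly in $i$. For large $l$ and $n_l<i\le n_{l+1}$, both $n_{l+1}$ and $n_{l+2}$ lie in $[i,i+\delta\sigma_i]$. By the monotonicity of $h$, $|h_i-b_i|\le g_i$ and $\sigma_i|\nabla b_i|\le4Ag_i/\delta'$. Thus $\|h\|_w<\infty$.\qed

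\subsection{Proof of Corollary~\ref{cor:power}}\label{sec:proof-cor}

Assumption~\ref{hyp:linear} holds and $h$ is eventually monotone, so we only need to decide whether $\|h\|_w$ is finite. If $\alpha'=\alpha$ in the first line, then $h_i=O(1/i)$ and $\|h\|_w<\infty$. In the remaining cases, $|\nabla h_i|$ has the exact order of a regularly varying function $g(i)$, equal respectively to
\[
i^{-1}\;,\qquad(i\log i)^{-1}\;,\qquad i^{-1}(\log i)^{\gamma-1}\;,\qquad i^{-1-\gamma}\;.
\]
We claim that $\|h\|_w<\infty$ if and only if $\sum\sigma_i^2g(i)^2<\infty$. For sufficiency, take $b=h$. Conversely, let $h=a+b$ be as in \eqref{eq:criterion}. With $\ell=\lfloor\min(n,\sigma_n)\rfloor$, the Cauchy--Schwarz inequality gives
\[
\sum_{n\le i<2n}(h_{i+\ell}-h_i)^2\le6\sum_{n\le i<3n}\{a_i^2+\sigma_i^2(\nabla b_i)^2\}\;.
\]
By \eqref{eq:growth}, the left side has the order of $\sum_{n\le i<2n}\sigma_i^2g(i)^2$. Summing over the powers of two proves the claim. The table follows from the orders of $\sigma_i^2$ given before the corollary.\qed

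\subsection{Proof of Theorem~\ref{theo:exch}}\label{sec:proof-exch}

Apply Theorem~\ref{theo:dicho} with the constant sequence as the nondecreasing one, for which $\sigma_i^2=i+1$. This shows that the condition in (i) characterizes equivalence to fair coin tossing.

Apply it next with P\'olya's weights $i+1$, for which $\sigma_i$ has order $i+1$. Hardy's inequality gives $\sum_{i\ge0}(\sum_{l>i}|\nabla b_l|)^2\le4\sum_ll^2(\nabla b_l)^2$. So the seminorm is finite exactly on the sums of a constant and a square summable sequence. Thus the condition in (ii) characterizes equivalence to P\'olya's urn.

These two reference laws are exchangeable and mutually singular, so the three cases exclude each other. Assume that (i) and (ii) fail. By Theorem~\ref{theo:dicho}, $\pr_w$ is singular to both reference laws. An exchangeable law is a mixture of Bernoulli sequences. We split its mixing measure into four parts: the absolutely continuous part, the atom at $1/2$, the part on $\{0,1\}$, and a part carried by a Lebesgue-null Borel set $S\subset(0,1)\setminus\{1/2\}$. The first two give measures dominated by the reference laws. The third gives a measure carried by the constant sequences, which are $\pr_w$-null. It remains to prove that
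\begin{equation}\label{eq:null}
\pr_w\big(\lim Z_n/n\text{ exists and belongs to }S\big)=0\;.
\end{equation}

If $s_\infty=\infty$, the events $\{\lim Z_n/n>1/2\}$ and $\{\lim Z_n/n<1/2\}$ are asymptotic, disjoint and equally likely. By Lemma~\ref{lem:asymp}, both are null.

Let $s_\infty<\infty$, and put $\psi(t)=\log\#\{i:t_i\le t\}$. Consider an outcome for which $Y>0$ and $Z_n/n\to p\in S$. Then $\log\{R(t)/R'(t)\}\to\rho=\log\{p/(1-p)\}\ne0$. Since $T_i-t_i$ and $T'_i-t_i$ converge, for every $\delta\in(0,Y)$ and all large $t$ we have
\[
\psi(t+Y-\delta)-\psi(t)\le\rho+\delta\;,\qquad\psi(t+Y+\delta)-\psi(t)\ge\rho-\delta\;.
\]
Iterating these inequalities and using the monotonicity of $\psi$, we find $\psi(t)/t\to\rho/Y$. By symmetry the same holds if $Y<0$. But $\psi$ is deterministic, so $\rho/Y$ is the same nonzero constant for all these outcomes. Hence $p\in S$ forces $Y$ into a fixed Lebesgue-null set. Since $Y$ has a density, \eqref{eq:null} follows.\qed

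\subsection{Proof of Remark~\ref{rem:counter}}\label{sec:proof-counter}

For $k=0,1,\dots$ in turn, let $w$ have a slow block of $3\cdot4^k$ terms equal to $4^k$, followed by a fast block of $64^k$ terms equal to $64^k$. Let $h_i=0$ on the slow blocks and $h_i=(-1)^i4^{-k}$ on the $k$-th fast block. On that block, $t_i$ runs through $(4k+3,4k+4]$. Here $s_\infty<\infty$, so $T_i-t_i$ and $T'_i-t_i$ converge, and $Y$ has a positive density.

On $\{|Y|<1/2\}$, for large $k$ the two counts spend at least $c\,64^k$ consecutive steps together in the $k$-th fast block. At every other such step their parities differ, and $H_n\ge c\,16^{-k}$. Hence $\sum H_n=\infty$.

On $\{1<Y<3\}$, for large $k$, whenever one count is in the $k$-th fast block, the other is in slow block $k$ or $k+1$. If it is in slow block $l$ and its color has probability $p$ of being drawn, then $H_n\le Cp\,16^{-l}$. The sum of these quantities $p\,16^{-l}$, over all steps and all colors lying in a slow block, has expectation $2\sum_l3\cdot4^l16^{-l}<\infty$. Moreover $H_n=0$ when both counts are in slow blocks. Hence $\sum H_n<\infty$ almost surely on $\{1<Y<3\}$.

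Both events have positive probability. By the Kabanov--Liptser--Shiryaev criterion, $\pr_w$ and $\pr_v$ are neither equivalent nor singular.\qed

\end{document}
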